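# Beyond 1 − 1/e in Decentralized Planning with Submodular Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

For transition independent decentralized MDPs with monotone submodular rewards, Kumar, Varakantham, and Kumar (2017) proved that greedy planning obtains half of the optimal value. Continuous greedy raises this fraction to 1 − 1/e, the best constant that holds for all dynamics. We show that every instance allows more. Our polynomial time planner comes within any ε of the ratio $1-(1-1/K)^K>1-1/e$. Here $K$ is a coverability coefficient of the local dynamics, and it does not depend on the rewards or on the number of agents. For each deterministic local model with $K\ge2$, and for a class of stochastic models, no planner making subexponentially many reward queries does better. We then consider an arbitrary fixed local model, possibly stochastic and partially observable. We give a planner, polynomial in the number of agents, that comes within ε of the best ratio attainable for that model with subexponentially many queries.

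## 1 Introduction

Patrol units, mobile sensors and rescue robots often move independently and interact only through a shared reward with diminishing returns. The Transition Independent Decentralized MDP (TI-Dec-MDP) of Becker et al. (2004) describes such teams. Kumar, Varakantham, and Kumar (2017) showed that a monotone submodular reward makes the value submodular in the set of local policies. They deduced an *a priori* guarantee of 1/2 for greedy planning. Chen et al. (2026) obtain 1/2, up to an additive error, against the centralized optimum.

General tools give more. Continuous greedy (Calinescu et al. 2011; Asadpour and Nazerzadeh 2016), with single agent MDPs as its linear subproblems, yields $1-1/e-\varepsilon$. We take this as the guarantee to beat. Measured continuous greedy (Feldman, Naor, and Schwartz 2011) gives essentially $1-(1-1/m)^m$ for a partition matroid with parts of size $m$. This is tight (Mirrokni, Schapira, and Vondrák 2008), and analogous results hold for dense cardinality constraints (Filmus, Schwartz, and Smal 2025; Feldman and Kuhnle 2025). In planning, however, a part is the set of all local policies. Applied directly, that method takes exponential time and gains an exponentially small amount.

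We replace the number of policies by a quantity $K$ that measures how well one randomized policy covers the outcomes of all the others. Write
$$\rho(K)=1-\Big(1-\frac1K\Big)^K\ \ge\ 1-\frac1e+\frac1{2eK}.$$
Our results are as follows.

- A randomized polynomial time planner returns deterministic local policies whose expected value is at least $\rho(K)-\varepsilon$ times the optimum (Proposition 6). Since $K$ is at most the size of a local model times the horizon, this exceeds $1-1/e$ by an inverse polynomial on every instance, for any team size.
- The ratio $\rho(K)$ is optimal for *each individual* deterministic local model with $K\ge2$, and for a class of stochastic models (Proposition 5).
- For teams of copies of *any* fixed local model, a planner polynomial in the team size comes within ε of the optimal ratio for that model (Proposition 7).

Our benchmark is the optimal decentralized policy, as in Kumar, Varakantham, and Kumar (2017). We do not address their competitive model. The third result has a very large constant in its running time and gives no closed form for the ratio.

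## 2 Background

### 2.1 Transition Independent Dec-MDP

There are $n$ agents and $H$ time steps.

- Agent $i$ has finite state and action sets $S_i,A_i$, transition function $T_i$ and starting distribution $\alpha_i$, with rational probabilities. Starting states and transitions are independent across agents.
- At time $t$, the state and action of agent $i$ determine at most one *event* from a set $E_i^t$. These sets are pairwise disjoint. Put $E_i=\bigcup_tE_i^t$ and $E^t=\bigcup_iE_i^t$, and let $N$ be the total number of events. An agent's dynamics and events form its *local model*.
- The team earns $R^t(Z)$ when $Z$ is the set of events at time $t$. Each $R^t:2^{E^t}\to\mathbb R_{\ge0}$ is monotone submodular and is accessed by value queries.

In Kumar, Varakantham, and Kumar (2017), events are state-action pairs and the reward does not depend on $t$. Our lower bounds use time dependent rewards, which amounts to recording the time in the local state. Running times count queries and arithmetic operations.

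The *occupancy vector* $x_i$ of a local policy lists the probability $x_j$ of each event $j\in E_i$. These vectors form a polytope $\mathcal X_i$, a linear image of the usual flow polytope. Its vertices come from deterministic Markov policies, and backward induction maximizes any linear function over it (Puterman 1994). The optimal expected total reward of a joint decentralized policy is denoted by $V^*$.

### 2.2 Monotone Submodularity and Its Extensions

Write $R(j\mid Z)=R(Z\cup\{j\})-R(Z)$. Monotone submodularity means that this marginal is nonnegative and nonincreasing in $Z$.

We need a continuous counterpart. Consider tuples $u=(u_c)$ in which each $u_c$ is a probability distribution on the subsets of a finite set. Let $\mathbf 1_\sigma$ be the point mass on $\sigma$. For $j\notin\sigma$, the *move* $(c,\sigma,j)$ is the direction $\mathbf 1_{\sigma\cup\{j\}}-\mathbf 1_\sigma$ in component $c$. Moves span all directions within the domain.

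**Definition 1.** *A nonnegative $C^2$ function $\Phi(u)$ is **admissible** if:*

- *(A1) $\partial_d\Phi\ge0$ for every move $d$;*
- *(A2) $\partial_d\partial_{d'}\Phi\le0$ for all moves $d,d'$;*
- *(A3) $\partial_{(c,\sigma,j)}\Phi\ge\partial_{(c,\sigma',j)}\Phi$ whenever $\sigma\subsetneq\sigma'$ and $j\notin\sigma'$.*

Along a nonnegative combination of moves, an admissible function is nondecreasing and concave, and each $\partial_d\Phi$ is nonincreasing. Concavity and nonnegativity give the *thinning property*: replacing every $u_c$ by $au_c+(1-a)\mathbf 1_\emptyset$ retains at least a fraction $a$ of the value.

Let each agent independently draw a set $Y_i\subseteq E_i^t$ from a distribution $z_i$, and define
$$G^t(z)=\mathbb E\,R^t\Big(\bigcup_iY_i\Big).$$
This function is affine in each $z_i$. Its derivative along $(i,\sigma,j)$ is $\mathbb E\,R^t(j\mid\sigma\cup Y_{-i})$, where $Y_{-i}$ is the union of the other agents' sets. Hence $G^t$ is admissible.

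Call a vector $y\ge0$ on events *substochastic* if $\sum_{j\in E_i^t}y_j\le1$ for all $i,t$. We identify its block $y_i^t$ with a distribution on singletons and $\emptyset$, and set $F(y)=\sum_tG^t(y^t)$. For $j\in E_i^t$,
$$0\le\partial_jF(y)=\mathbb E\,R^t(j\mid Y_{-i})\le R_j:=R^t(\{j\}).\tag{1}$$

A joint policy with occupancies $x$ has value $F(x)$. Because $F$ is affine in each $x_i$, the expected value is unchanged if each agent independently draws a deterministic policy from a mixture realizing $x_i$. We call this *rounding* $x$.

We also use Hoeffding's (1963) inequality. The mean of $m$ samples in $[0,1]$, drawn independently or without replacement, deviates from its expectation by more than $a$ with probability at most $2e^{-2ma^2}$.

## 3 Coverability in Submodular TI-Dec-MDPs

For $j\in E_i$, let $p_j=\max_{x\in\mathcal X_i}x_j$. We discard events with $p_j=0$ and agents with no events.

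**Definition 2.** *The **coverability** $K$ is the least number such that every agent $i$ has some $\mu_i\in\mathcal X_i$ with $K\mu_j\ge p_j$ for all $j\in E_i$.*

This is a variant of a coefficient from the study of exploration (Xie et al. 2023; Amortila, Foster, and Krishnamurthy 2024). Here one policy must cover all time steps. Linear programming gives $K$ and the vectors $\mu_i$.

**Proposition 1.** *We have $1\le K\le\max_i\min\{|E_i|,|A_i|^H\}$. If $T_i(s,a,s')\le C\,T_i(\tilde s,\tilde a,s')$ for all arguments, then $K\le C\max_i|A_i|$. If in addition events depend only on states, then $K\le C$.*

**Proof.** Since $\mu_j\le p_j$, we have $K\ge1$. Mixing uniformly one maximizing policy per event gives the bound $|E_i|$. Uniformly random actions give each trajectory at least $|A_i|^{-H}$ times its probability under any other policy. Under the hypothesis on $T_i$, the probability of a state at a given time varies between policies by a factor of at most $C$. Uniformly random actions then give the last two bounds. ■

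The gain over $1-1/e$ comes from two facts. The first is that an upper bound on the optimum need not pay for probability that the current solution already supplies.

**Proposition 2.** *For substochastic $x,y\le p$,*
$$F(x)-F(y)\ \le\ \sum_j\partial_jF(y)\,(x_j-y_j)_+\ \le\ \sum_j\partial_jF(y)\,x_j\Big(1-\frac{y_j}{p_j}\Big).$$

**Proof.** Fix $t$. Independently for each agent, take a maximal coupling of $X_i\sim x_i^t$ and $Y_i\sim y_i^t$, so that $\Pr[j\in X_i\setminus Y_i]=(x_j-y_j)_+$. Let $X$ and $Y$ be the unions over agents. Then
$$R^t(X)\le R^t(X\cup Y)\le R^t(Y)+\sum_i\sum_{j\in X_i\setminus Y_i}R^t(j\mid Y_{-i}).$$
The pair $(X_i,Y_i)$ is independent of $Y_{-i}$. Taking expectations and summing over $t$ gives the first inequality. The second holds because $x_j(1-y_j/p_j)$ is nonnegative and at least $x_j-y_j$. ■

The second fact is that a process following these discounted directions can run beyond time 1 and still be dominated by a policy.

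**Proposition 3.** *Let $\theta=(1-1/K)^K$ and $\delta\in(0,1)$. Let $v^{(1)},\dots,v^{(\ell)}\in\mathcal X_i$ have mean $\bar v$. Starting from $y^{(0)}=0$, put*
$$y_j^{(r)}=y_j^{(r-1)}+\delta\,v_j^{(r)}\big(1-y_j^{(r-1)}/p_j\big).\tag{2}$$
*The iterates are nondecreasing and at most $p$. If $(1-\delta)^\ell\ge\theta$, then $y^{(\ell)}\le\beta\bar v+(1-\beta)\mu_i$ for some $\beta\in[0,1]$.*

**Proof.** We have $1-y_j^{(\ell)}/p_j=\prod_r(1-\delta v_j^{(r)}/p_j)$, which gives the first claim. For $K=1$, take $\beta=0$.

Let $K>1$. Since $1-\delta a\ge(1-\delta)^a$ for $a\in[0,1]$,
$$y_j^{(\ell)}/p_j\le1-(1-\delta)^{\ell\bar v_j/p_j}\le1-\theta^{\bar v_j/p_j}.$$
At $a=1/K$, the concave function $1-\theta^a$ has value $1/K$ and slope $\beta=(K-1)\ln\frac K{K-1}\in(0,1]$. Bounding it by this tangent gives
$$y_j^{(\ell)}\le\beta\bar v_j+(1-\beta)\,p_j/K\le\beta\bar v_j+(1-\beta)\mu_j.\qquad\blacksquare$$

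### 3.1 The Approximation Threshold of a Local Model

Let all agents be copies of one local model $M$, with a fixed horizon. Write $E_0^t$ for its events at time $t$, $\Pi$ for its deterministic policies, $x(k)$ for the occupancy of $k\in\Pi$, and $\mathcal X$ for its polytope. Rewards may distinguish the agents arbitrarily.

**Definition 3.** *The **threshold** $\rho^*(M)$ is the supremum of the ratios $r$ for which some randomized planner, for all $n$ and all rewards, makes $e^{o(n)}$ queries and returns a decentralized policy of expected value at least $rV^*$. Computation between queries is unrestricted.*

To bound the threshold, we hide a good joint policy inside the reward. Fix a finite set $B$ of *bins*, with a rational distribution $v_b$ on $\Pi$ for each $b\in B$. A *cell* is a pair $(b,k)$ with $v_b(k)>0$. Let $U^t$ consist of the tuples $u$ that assign to each cell a distribution on subsets of $E_0^t$. Define
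$$(Pu)_{b,k}=\sum_{k'}v_b(k')\,u_{b,k'},$$
and call $u$ *diagonal* if $u=Pu$. For functions $\Phi^t$ on $U^t$, define two values of $\sum_t\Phi^t(u^t)$:

- $\mathrm{High}$ is its value at $u^t_{b,k}=x(k)^t$.
- $\mathrm{Low}$ is its maximum over $u^t_{b,k}=x_b^t$, with one $x_b\in\mathcal X$ for each bin.

The next proposition adapts the smoothing method of Mirrokni, Schapira, and Vondrák (2008) and Vondrák (2013). We need a version that assumes no group symmetry and tolerates a small error.

**Proposition 4.** *Given $M$, $B$, $(v_b)$ and $L,\gamma>0$, there is $\eta\in(0,1)$ with the following property. Suppose that each $\Phi^t$ is admissible and that, for all moves $d,d'$,*

- *$|\partial_d\partial_{d'}\Phi^t|\le L$ everywhere;*
- *$|\partial_d(\Phi^t-\Phi^t\circ P)|\le\eta$ at diagonal points.*

*Then $\rho^*(M)\cdot\mathrm{High}\le\mathrm{Low}+\gamma$.*

**Proof.** Take a small $\zeta\in(0,1)$ and put $\eta=\zeta e^{-1/\zeta}$. Constants in $O(\cdot)$ depend only on $M,B,(v_b),L$. We omit $t$ where possible.

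*Step 1: flatten $\Phi$ near the diagonal.* The function $\Phi\circ P$ is admissible, since $P$ sends the move $((b,k),\sigma,j)$ to $v_b(k)\sum_{k'}((b,k'),\sigma,j)$. Put $\Delta=\Phi-\Phi\circ P$ and $h(u)=\|u-Pu\|_2$. Since $\Delta(Pu)=0$, integrating from $Pu$ to $u$ gives
$$|\partial_d\Delta|=O(h+\eta),\qquad|\Delta|=O(h^2+\eta h).$$

Fix a smooth $\omega:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. Let $\lambda(u)=\omega(\zeta\ln(h(u)/\zeta))$, with $\lambda=0$ on the diagonal. Then $\lambda=0$ for $h\le\eta$ and $\lambda=1$ for $h\ge\zeta$. Its first derivatives are $O(\zeta/h)$ and its second derivatives are $O(\zeta/h^2)$.

These derivatives vanish unless $h\ge\eta$. So, in the first and second derivatives of $\Phi\circ P+\lambda\Delta$, every term that differentiates $\lambda$ is $O(\zeta)$. The other terms form a convex combination of the corresponding derivatives of $\Phi\circ P$ and $\Phi$. Thus (A1)–(A3) hold up to $O(\zeta)$.

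To remove this error, let
$$Q(u)=\sum_{c,\sigma}u_c(\sigma)\big(1-2^{-|\sigma|}\big)+1-\exp\Big(-\sum_{c,\sigma}u_c(\sigma)|\sigma|\Big).$$
Both $Q$ and $Q\circ P$ satisfy (A1)–(A3) with a fixed positive margin. For a large enough constant $C$, the function
$$\Psi=\Phi\circ P+\lambda\Delta+C\zeta\,Q\circ P$$
is therefore admissible. It satisfies $|\Psi-\Phi|=O(\zeta)$ everywhere, and $\Psi(u)=\Psi(Pu)$ whenever $h(u)\le\eta$.

*Step 2: build a reward.* Put $n'$ agents in each bin, where every $n'v_b(k)$ is an integer. Split bin $b$ uniformly at random into cells of sizes $n'v_b(k)$. For $Z\subseteq E^t$, let $u_c(Z)$ be the empirical distribution of the sets $Z\cap E_i^t$ over the agents in cell $c$. Define $R^t(Z)=\Psi^t(u(Z))$.

Suppose an agent holds $\sigma$ and belongs to a cell $c$ of size $n_c$. With $d=(c,\sigma,j)$, its marginal for event $j$ is
$$\frac1{n_c}\int_0^1\partial_d\Psi\big(u(Z)+sd/n_c\big)\,ds\ \ge0.$$
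Giving an event to another agent shifts the integration path along a move, which cannot increase the integral by (A2). Giving $j'$ to the same agent shifts the point at parameter $s$ by
$$\big[(1-s)\,(c,\sigma,j')+s\,(c,\sigma\cup\{j\},j')\big]/n_c$$
and changes $d$ to $(c,\sigma\cup\{j'\},j)$. By (A2) and (A3), this cannot increase the integral either. So $R^t$ is monotone submodular.

*Step 3: the cells stay hidden.* The vector $Pu(Z)$ records only the empirical distributions of the bins. The reference reward $R_0^t(Z)=\Psi^t(Pu(Z))$ therefore does not depend on the random split. It is monotone submodular by Step 2. For fixed $Z$, Hoeffding's inequality gives $h(u(Z))\le\eta$, and hence $R^t(Z)=R_0^t(Z)$, with probability $1-e^{-\Omega(n)}$.

Run a planner with $e^{o(n)}$ queries on $R_0$, and execute its output once. The queried sets and the $H$ executed sets are independent of the split. With probability $1-o(1)$, the two rewards agree on all of them. Rewards are bounded independently of $n$, so the planner's expected value on $R$ is within $o(1)$ of its expected value on $R_0$.

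Under any deterministic decentralized policy, the empirical distribution of each bin concentrates around its mean, by Chebyshev's inequality. The means over all times form a vector in $\mathcal X$. The planner thus obtains at most $\mathrm{Low}+O(\zeta)+o(1)$.

If instead every agent in cell $(b,k)$ follows $k$, the same concentration gives at least $\mathrm{High}-O(\zeta)-o(1)$, for every split. Let $n'\to\infty$, with $\zeta$ chosen so that the $O(\zeta)$ terms total at most $\gamma$. ■

### 3.2 Models Whose Threshold Is Explicit

Call $M$ *sharp* if its coverability is attained by a mixture of policies $k$ that satisfy $x_j(k)\in\{0,p_j\}$ for all $j$. Every model with a deterministic start and deterministic transitions is sharp. It remains sharp if the agent may also fail permanently, at a random time independent of its actions, and then produces no events.

For a single event, the reward below is a hard function of the kind used for dense cardinality constraints (Vondrák 2013; Feldman and Kuhnle 2025). Linear programming duality lets us fit it to the given dynamics.

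**Proposition 5.** *If $M$ is sharp and $K\ge2$, then $\rho^*(M)\le\rho(K)$.*

**Proof.** By definition, $1/K=\max_{x\in\mathcal X}\min_jx_j/p_j$. Duality gives a distribution $w$ on events such that
$$\sum_jw_j\,x_j/p_j\le1/K\quad\text{for all }x\in\mathcal X.\tag{3}$$
Let $v$ be a mixture witnessing sharpness. It solves a rational linear program, so we may take it rational. Its occupancy $\mu$ satisfies $\mu_j/p_j\ge1/K$, and (3) forces equality when $w_j>0$. For each such $j$, the policies with $x_j(k)=p_j$ therefore have $v$-mass exactly $1/K$.

Use one bin, with distribution $v$. Let $u_k[j]$ be the probability that a set drawn from $u_k$ contains $j$. For $w_j>0$, let $a_j$ be the $v$-weighted average of $1-u_k[j]/p_j$ over the policies with $x_j(k)=p_j$. Let $a_j'$ be the same average over the remaining policies.

The function $\phi(a)=\gamma\ln(1+e^{a/\gamma})$ is smooth, positive, increasing and convex, with $a_+\le\phi(a)\le a_++\gamma$. Define
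$$\Phi^t(u)=\sum_{j\in E_0^t:\,w_j>0}w_j\Big[\phi(1)^K-\phi(a_j)\,\phi(a_j')^{K-1}\Big].$$
A move adding $j$ lowers only $a_j$ or $a_j'$, at a rate independent of $\sigma$. Since $K\ge2$, all first and second partial derivatives of $\phi(a)\phi(a')^{K-1}$ are nonnegative. Hence $\Phi^t$ is admissible.

The map $P$ replaces both $a_j$ and $a_j'$ by $(a_j+(K-1)a_j')/K$. At $a_j=a_j'$, the two partial derivatives are in the ratio $1:(K-1)$. So $\Phi^t$ and $\Phi^t\circ P$ have equal first derivatives on the diagonal, and Proposition 4 applies.

At the point defining $\mathrm{High}$, we have $a_j=0$ and $a_j'=1$. Thus $\mathrm{High}\to1$ as $\gamma\to0$. By Jensen's inequality and (3),
$$\mathrm{Low}\le\phi(1)^K-\min_{x\in\mathcal X}\sum_jw_j(1-x_j/p_j)^K\le\phi(1)^K-(1-1/K)^K.$$
Letting $\gamma\to0$ proves the claim. ■

## 4 Approaches

### 4.1 Capped Continuous Greedy

Algorithm 1 builds on measured continuous greedy (Feldman, Naor, and Schwartz 2011). That method discounts a coordinate by $1-y_j$, which gains almost nothing when uncertainty makes every event unlikely. We discount by $1-y_j/p_j$, as Proposition 2 permits. The final mixture with $\mu_i$ parallels the mixture with a uniform solution that Filmus, Schwartz, and Smal (2025) use for maximum coverage.

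**Algorithm 1: CappedGreedy**$(\varepsilon)$

1. Compute $p$ and $\mu$. Set $\delta=1/\lceil(n+3)N/\varepsilon\rceil$, $y^{(0)}=0$ and $x=\mu$.
2. For $\ell=1,\dots,\delta^{-2}$:
   - Estimate each $\partial_jF(y^{(\ell-1)})$ by the mean $g_j$ of $\delta^{-2}$ fresh samples of (1).
   - For each agent, solve its local MDP with reward $g_j(1-y_j^{(\ell-1)}/p_j)$ for event $j$. Let $v^{(\ell)}$ collect the optimal occupancies.
   - Compute $y^{(\ell)}$ by (2), and let $\bar v$ be the mean of $v^{(1)},\dots,v^{(\ell)}$.
   - If some $\beta\in[0,1]$ satisfies $y^{(\ell)}\le\beta\bar v+(1-\beta)\mu$, set $x$ to this mixture. Otherwise leave the loop.
3. Round $x$ and return the resulting joint policy.

**Proposition 6.** *For every submodular TI-Dec-MDP and $\varepsilon\in(0,1)$, Algorithm 1 runs in time polynomial in the model size, $H$ and $1/\varepsilon$. It returns deterministic Markov local policies with expected value at least $(\rho(K)-\varepsilon)V^*$.*

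**Proof.** The test for $\beta$ is a system of linear inequalities in one variable, so the running time is polynomial.

Let $J$ be the largest integer at most $\delta^{-2}$ with $(1-\delta)^J\ge\theta$. The $\beta$ in the proof of Proposition 3 depends only on $K$, so the first $J$ iterations always pass the test. Their iterates are therefore substochastic, and the final $x$ dominates $y^{(J)}$. Moreover $(1-\delta)^J\le\theta+\delta$. This follows from maximality if $J<\delta^{-2}$, and from $e^{-1/\delta}\le\delta$ otherwise.

An agent can produce event $j$ with probability $p_j$, so $p_jR_j\le V^*$. Hence $\Lambda:=\sum_jp_jR_j\le NV^*$.

Consider an iteration $\ell\le J$, taking $y$ to $y'$ in direction $v$. Each agent's distribution at each time changes by at most $\delta$ in total variation. By (1), $\partial_jF(y')\ge\partial_jF(y)-n\delta R_j$. Concavity along $y'-y\ge0$ gives
$$F(y')-F(y)\ge\langle\nabla F(y'),y'-y\rangle\ge\delta\sum_j\partial_jF(y)\,v_j\Big(1-\frac{y_j}{p_j}\Big)-n\delta^2\Lambda.$$

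Put $\mathrm{err}=\sum_jp_j|g_j-\partial_jF(y)|$. Given $y$, the estimate $g_j$ is unbiased with standard deviation at most $\delta R_j$. Thus $\mathbb E\,\mathrm{err}\le\delta\Lambda$.

The vector $v$ maximizes the estimated version of the last displayed sum. Comparing it with the occupancies of an optimal joint policy and applying Proposition 2, we find that the sum is at least $V^*-F(y)-2\,\mathrm{err}$. Consequently,
$$V^*-\mathbb E\,F(y')\le(1-\delta)\big(V^*-\mathbb E\,F(y)\big)+(n+2)\delta^2\Lambda.$$
Iterating this inequality gives
$$V^*-\mathbb E\,F(y^{(J)})\le(\theta+\delta)V^*+(n+2)\delta NV^*\le(\theta+\varepsilon)V^*.$$
Finally, $F(x)\ge F(y^{(J)})$, and rounding preserves the expected value. ■

Taking $\varepsilon=1/(4eK)$ gives the ratio $1-1/e+1/(4eK)$ in polynomial time, because $K\le N$. Together with Proposition 5, we also obtain
$$\rho^*(M)=1-(1-1/K)^K\qquad\text{for every sharp }M\text{ with }K\ge2.$$

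### 4.2 Attaining the Threshold of Every Local Model

Our second planner sorts the agents into a bounded number of bins and tries policies that are constant on bins. We show that if all these policies were poor, the instance itself would yield a lower bound through Proposition 4. Turning a failure of an algorithm into a hardness instance is an idea of Raghavendra and Steurer (2009) for constraint satisfaction. We find the bins with the boosting argument behind multicalibration (Trevisan, Tulsiani, and Vadhan 2009; Hébert-Johnson et al. 2018).

**Proposition 7.** *Fix any local model $M$ and $\varepsilon\in(0,1)$. There is a randomized planner for $n$ copies of $M$ that runs in time polynomial in $n$, makes $O_{M,\varepsilon}(n^3\log 2n)$ queries, and obtains expected value at least $(\rho^*(M)-\varepsilon)V^*$ for all rewards.*

**Proof.** Here "constant" means dependent only on $M$ and $\varepsilon$. Scale the rewards so that $\sum_tR^t(E^t)=1$; if this sum is zero, every policy is optimal. Let $\kappa=\min_jp_j/K\le1$, so that $\mu_j\ge\kappa$ for every $j$. Choose a positive rational $\gamma\le\varepsilon\kappa/6$.

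*Step 1: smooth the objective.* Define
$$z_i(s)=(1-\gamma)z_i+\gamma\big(s\mathbf 1_{E_i^t}+(1-s)\mathbf 1_\emptyset\big),\qquad\bar G^t(z)=2\int_{1/2}^1G^t(z(s))\,ds.$$
Each $\bar G^t$ is admissible. For joint occupancies $x$, put $\bar F(x)=\sum_t\bar G^t(x^t)$ and $x^+=(1-\gamma/\kappa)x+(\gamma/\kappa)\mu$. We claim that
$$\bar F(x)\ge(1-\gamma)F(x),\qquad F(x^+)\ge(1-\gamma/\kappa)\bar F(x),\qquad V^*\ge\kappa.\tag{4}$$

The first inequality follows from monotonicity and thinning.

For the second, thin $x^t(s)$ by the factor $1-\gamma/\kappa$. On nonempty sets, each agent now has mass at most $(1-\gamma/\kappa)x_j$ on each $\{j\}$, plus mass at most $\gamma$ on the full set $E_i^t$. The marginal value of the full set is at most the sum of the marginal values of its elements. Also $x_j^+\ge(1-\gamma/\kappa)x_j+\gamma$. Switching the agents to $x^+$ one at a time therefore cannot lower the value.

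For the third, give every agent its full set and thin by $\kappa$. The total value is at least $\kappa$, and the same switching argument gives $F(\mu)\ge\kappa$.

*Step 2: bound derivatives independently of $n$.* Write $\partial_{i,d}$ for a derivative in agent $i$'s distribution along $d$, and let $f=\mathbf 1_{E_0^t}-\mathbf 1_\emptyset$. The direction $f$ is the sum of the moves along any maximal chain of subsets, and every move lies on such a chain. By (A1) and (A2), for moves $d,d'$,
$$0\le\partial_{i,d}G^t\le\partial_{i,f}G^t,\qquad0\ge\partial_{i,d}\partial_{i',d'}G^t\ge\partial_{i,f}\partial_{i',f}G^t.$$

The function $g(s)=G^t(z(s))$ is concave and nondecreasing on $[0,1]$, with values in $[0,1]$. Hence $g'\le2$ on $[1/2,1]$ and $\int_{1/2}^1|g''|\le2$. Also $g'=\gamma\sum_i\partial_{i,f}G^t$ and $g''=\gamma^2\sum_{i,i'}\partial_{i,f}\partial_{i',f}G^t$.

Let $w_i$ be $\sum_t\partial_{i,f}\bar G^t$, evaluated where all agents hold $\emptyset$. The preceding bounds and (A2) give, at every point,
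$$0\le\partial_{i,d}\bar G^t\le w_i,\qquad\sum_iw_i\le\frac{2H}\gamma,\qquad\sum_{i,i'}|\partial_{i,d}\partial_{i',d'}\bar G^t|\le L:=\frac4{\gamma^2}.\tag{5}$$

*Step 3: calibrated bins suffice.* Let $B$ be a finite set of rational distributions on $\Pi$ that approximates every distribution to within $\gamma/|\Pi|$ in each coordinate. Put $v_b(k)=(1-\gamma)b(k)+\gamma/|\Pi|$. Let $\eta$ be the constant that Proposition 4 gives for these data.

Fix an optimal joint policy $(k_1,\dots,k_n)$. A *forecast* $q$ assigns a distribution $q_i$ on $\Pi$ to each agent. It places agent $i$ in a bin $b(i)\in B$ that approximates $q_i$. Call $q$ *calibrated* if
$$\Big|\sum_{i:\,b(i)=b}\big(\mathbf 1_{k_i}(k)-q_i(k)\big)\,\partial_{i,d}\bar G^t(z)\Big|\le\eta\tag{6}$$
for all $t,b,k$, all moves $d$, and all $z$ that are constant on bins.

Suppose $q$ is calibrated. Define
$$o_i=v_{b(i)}+(1-\gamma)(\mathbf 1_{k_i}-q_i).$$
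Its entries sum to 1, and the choice of $B$ gives $o_i\ge(1-\gamma)\mathbf 1_{k_i}$. So $o_i$ is a distribution on $\Pi$. On $U^t$, set
$$\Phi^t(u)=\bar G^t(z),\qquad\text{where }z_i=\sum_ko_i(k)\,u_{b(i),k}.$$
This function is admissible, and its second derivatives along moves are bounded by $L$, by (5).

At a diagonal point, $z$ is constant on bins. The derivative of $\Phi^t-\Phi^t\circ P$ along a move $d$ in cell $(b,k)$ is then
$$\sum_{i:\,b(i)=b}\big(o_i(k)-v_b(k)\big)\,\partial_{i,d}\bar G^t(z).$$
By (6), its absolute value is at most $\eta$. Proposition 4 therefore applies.

Here $\mathrm{High}$ is the value of $\bar F$ when each agent $i$ uses the mixture $o_i$. By (4), monotonicity and thinning, it is at least $(1-\gamma)^2V^*$. The quantity $\mathrm{Low}$ is the maximum of $\bar F$ over occupancies that are constant on bins. Thus
$$\max_{x\text{ constant on bins}}\bar F(x)\ \ge\ \rho^*(M)(1-\gamma)^2V^*-\gamma.\tag{7}$$

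*Step 4: list forecasts, one of which is calibrated.* By (5), the sum in (6) is Lipschitz in the bins' distributions, with a constant Lipschitz bound. There is thus a net of constant size such that moving to the nearest net point changes the sum by at most $\eta/4$.

A *test* consists of $t,b,k,d$, a net point $z$ and a sign. Given a forecast and a test, estimate $\partial_{i,d}\bar G^t(z)$ to within $\eta/(4n)$ for each agent in bin $b$. Let $\tau_i$ be this estimate multiplied by the sign, and let $\tau_i=0$ outside the bin.

Estimate each $w_i$ once, to the same accuracy, and add $1/n$ to obtain $\hat w_i>0$. Assume for now that all estimates are accurate. Then $|\tau_i|\le\hat w_i$ and $\sum_i\hat w_i\le W:=2H/\gamma+2$.

The test defines a new forecast by Euclidean projection onto the simplex:
$$q_i'=\operatorname{Proj}\Big(q_i+\frac\eta{2W}\,\frac{\tau_i}{\hat w_i}\,\mathbf 1_k\Big).\tag{8}$$
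If $q$ is not calibrated, some test satisfies $\sum_i\tau_i(\mathbf 1_{k_i}(k)-q_i(k))\ge\eta/2$. Projection does not increase the distance to $\mathbf 1_{k_i}$. For that test, the potential $\sum_i\hat w_i\|q_i-\mathbf 1_{k_i}\|_2^2$ therefore falls by at least
$$2\cdot\frac\eta{2W}\cdot\frac\eta2-\Big(\frac\eta{2W}\Big)^2W=\frac{\eta^2}{4W}.$$
The potential lies in $[0,2W]$, so this can happen at most $8W^2/\eta^2$ times in succession. The planner does not know which test is the right one, so it tries all of them.

**Algorithm 2: BinSearch**$(\varepsilon)$

1. Starting from uniform forecasts, build a tree of depth $\lceil8W^2/\eta^2\rceil+1$. Each node has one child per test, given by (8).
2. At each node, list a net of the occupancies that are constant on its bins, fine enough to approximate $\bar F$ within $\gamma/3$.
3. Estimate $\bar F$ within $\gamma/3$ at every listed point. Let $x$ have the largest estimate.
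4. Round $x^+$ and return the resulting joint policy.

*Step 5: cost and value.* The tree has constant size, and by (5) so do the nets in line 2. There are thus $O_{M,\varepsilon}(n)$ estimates. Each is the mean of a $[0,1]$-valued variable that can be sampled with a constant number of queries. By Hoeffding's inequality, $O_{M,\varepsilon}(n^2\log2n)$ fresh samples per estimate make all of them accurate with probability at least $1-\gamma$.

In that case some node is calibrated, and (7) gives $\bar F(x)\ge\rho^*(M)(1-\gamma)^2V^*-2\gamma$. Otherwise the output still has nonnegative value. By (4), its expected value is at least
$$(1-\gamma)\Big(1-\frac\gamma\kappa\Big)\Big(\rho^*(M)(1-\gamma)^2V^*-2\gamma\Big)\ge\Big(\rho^*(M)-\frac{6\gamma}\kappa\Big)V^*\ge(\rho^*(M)-\varepsilon)V^*.\qquad\blacksquare$$

### 4.3 Partial Observability

Suppose each agent sees only private observations of its own state, independently of the other agents. This is the TOI-Dec-POMDP model. Take the local policies to be maps from observation histories to actions, and let $\mathcal X_i$ be the convex hull of their occupancies.

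Propositions 2–5 and 7 use only the finiteness of the policy sets and independence across agents, so they hold unchanged. The guarantee of Proposition 6 holds, with history dependent policies, given an exact single agent solver that returns a policy and its occupancy. The greedy guarantee of 1/2 also requires an exact solver. The equivalence of optimization and separation (Grötschel, Lovász, and Schrijver 1988) then gives $\mu_i$ as an explicit mixture, using polynomially many solver calls.

## 5 Examples

**Noisy motion.** Suppose rewards depend only on states, and no change of current state or action alters a transition probability by more than a factor $C$. Propositions 1 and 6 give the following guarantees, up to ε, for any horizon, number of states and team size.

| $C$ | 1.5 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| Greedy | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 |
| Continuous greedy, standard bound | 0.632 | 0.632 | 0.632 | 0.632 | 0.632 |
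| Algorithm 1 | 0.807 | 0.750 | 0.703 | 0.683 | 0.651 |

**Shift scheduling.** Each agent chooses a cyclic interval of $a\le H/2$ time steps. It produces its one event for time $t$ exactly when $t$ is in that interval. The model is deterministic and has $K=H/a$, so its threshold is exactly $1-(1-a/H)^{H/a}$. Proposition 6 is therefore tight at every rational $K\ge2$.

**A threshold far above $\rho(K)$.** Let an action lead randomly to one of $m$ states with distinct events, or to a state with no event. Fix $r\le m^{-1/2}$ and a small $\gamma>0$. Choose finitely many actions so that $\mathcal X$ lies between the nonnegative parts of the Euclidean balls of radii $(1-\gamma)r$ and $r$. Then $K\ge(1-\gamma)\sqrt m$, so $\rho(K)\to1-1/e$ as $m\to\infty$.

Now run the loop of Algorithm 1 with the update $y\leftarrow y+\delta(v-y)_+$, finding the best $v$ by enumerating $\Pi$ and continuing while $y\in\mathcal X^n$. The first inequality of Proposition 2 gives the same recursion as in Proposition 6.

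Since $y_j(v_j-y_j)_+\le v_j^2/4$, each iteration increases $\|y_i\|_2^2$ by at most $(\delta/2+\delta^2)r^2$. The process thus stays feasible for $\lfloor(1-\gamma)^2/(\delta/2+\delta^2)\rfloor$ iterations. Letting $\delta\to0$ shows that
$$\rho^*(M)\ge1-e^{-2(1-\gamma)^2}.$$
For small $\gamma$ and $\varepsilon$, Algorithm 2 therefore guarantees more than 0.86 on these models, however large $m$ is.

## References

Amortila, P.; Foster, D. J.; and Krishnamurthy, A. 2024. Scalable online exploration via coverability. In *ICML*.

Asadpour, A., and Nazerzadeh, H. 2016. Maximizing stochastic monotone submodular functions. *Management Science* 62(8).

Becker, R.; Zilberstein, S.; Lesser, V.; and Goldman, C. V. 2004. Solving transition independent decentralized Markov decision processes. *Journal of Artificial Intelligence Research* 22.

Calinescu, G.; Chekuri, C.; Pál, M.; and Vondrák, J. 2011. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing* 40(6).

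Chen, W.; Qian, C.; Xing, S.; Zhou, Y.; and Crawford, V. G. 2026. Multi-agent reinforcement learning with submodular reward. arXiv:2603.06810.

Feldman, M., and Kuhnle, A. 2025. Bicriteria submodular maximization. arXiv preprint.

Feldman, M.; Naor, J.; and Schwartz, R. 2011. A unified continuous greedy algorithm for submodular maximization. In *FOCS*.

Filmus, Y.; Schwartz, R.; and Smal, A. V. 2025. Separating coverage and submodular: Maximization subject to a cardinality constraint. In *IPCO*. arXiv:2411.05553.

Grötschel, M.; Lovász, L.; and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hébert-Johnson, Ú.; Kim, M. P.; Reingold, O.; and Rothblum, G. N. 2018. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301).

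Kumar, R. R.; Varakantham, P.; and Kumar, A. 2017. Decentralized planning in stochastic environments with submodular rewards. In *AAAI*.

Mirrokni, V.; Schapira, M.; and Vondrák, J. 2008. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *ACM EC*.

Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.

Raghavendra, P., and Steurer, D. 2009. How to round any CSP. In *FOCS*.

Trevisan, L.; Tulsiani, M.; and Vadhan, S. 2009. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*.

Vondrák, J. 2013. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing* 42(1).

Xie, T.; Foster, D. J.; Bai, Y.; Jiang, N.; and Kakade, S. M. 2023. The role of coverage in online reinforcement learning. In *ICLR*.
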